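\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dQ}{\mathtt{d}_Q}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Landmark Density for Metric Distances Between Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the density of landmarks which guarantees that the landmark distances $\dQ$ and $\dQ^\pi$ are metrics on planar $\tau$-separated trajectories. Phillips and Tang proved that a square grid of side length $\tau/16$ suffices. We show that $\dQ$ is a metric for any landmark set meeting every open disk of radius $(0.1714\ldots)\tau$, and that for $\dQ^\pi$ the radius can be $(0.2325\ldots)\tau$. Both constants are explicit, and neither can be increased. On a square grid, the admissible side lengths grow to $0.242\,\tau$ and $0.328\,\tau$, while both distances fail above $(\sqrt2-1)\tau$. We also show that both distances are metrics in $\R^d$ at radius $\tau/20$, independently of $d$.
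\end{abstract}

\section{Introduction}

A trajectory can be turned into a vector by recording its distance to each point in a set $Q$ of landmarks. Comparing two such vectors gives the distance $\dQ$ of Phillips and Tang~\cite{PT19}. Recording the nearest points themselves gives their projected distance $\dQ^\pi$. These vectors can be handed to standard tools for clustering, classification and search, at a cost that grows with $|Q|$. So one wants few landmarks, but enough of them that different trajectories get different vectors.

\paragraph*{When is the distance a metric?}
Both distances are always pseudometrics. Phillips and Tang~\cite[Theorem 3.1]{PT19} proved that they are metrics on planar piecewise-linear curves with $\tau$-separated critical points, provided $Q$ is a square grid of side length $\eta\le\tau/16$. They did not optimize the constant, and their theorem does not cover irregular landmarks, such as points of interest in a city. The natural parameter for an irregular set is the size of its largest hole. We call $Q$ \emph{$\rho$-dense} in a region $\Omega$ if every open ball of radius $\rho$ contained in $\Omega$ contains a point of $Q$.

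\paragraph*{Main results.}
We find the exact range of $\rho$ in which density forces the metric property. Define
\begin{equation}\label{eq:kappa}
\kappa_a=\max\big\{x_2+\|x\| \;:\; x\in\R^2,\ \|x-(a,1)\|\le1\big\}
=\max_{0\le\psi\le\pi/2}2\cos\psi\,(1+\cos\psi+a\sin\psi)
\end{equation}
for $a>0$. The second form follows by writing $\|x\|$ as the maximum of $\langle x,(\sin2\psi,\cos2\psi)\rangle$. Numerically, $\kappa_3=5.8326\ldots$ and $\kappa_1=4.3009\ldots$. In the plane:
\begin{itemize}
\item $\dQ$ is a metric for every region and every $\rho$-dense $Q$ \emph{if and only if} $\rho\le\tau/\kappa_3$ (Theorems~\ref{thm:dQ} and~\ref{thm:lower});
\item $\dQ^\pi$ is a metric for every region and every $\rho$-dense $Q$ \emph{if and only if} $\rho\le\tau/\kappa_1$ (Theorems~\ref{thm:pi} and~\ref{thm:lower}).
\end{itemize}
The trajectories are those of~\cite{PT19}, with no added restriction on angles, crossings or the number of segments. On a square grid, these results reduce the number of landmarks per unit area by a factor of $15$ for $\dQ$ and $27$ for $\dQ^\pi$. The resulting side lengths are within factors $1.71$ and $1.26$ of the best possible (Corollary~\ref{cor:grid}). Finally, in $\R^d$ both distances are metrics when $\rho\le\tau/20$ (Theorem~\ref{thm:Rd}), which is optimal up to a factor independent of $d$.

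\section{Landmark Distances and Local Properties of Trajectories}

A trajectory $\gamma\subset\R^d$, $d\ge2$, is given by critical points $\langle c_0,\dots,c_k\rangle$, $k\ge1$, and is the union of the segments $c_{i-1}c_i$. We identify a sequence with its reversal. Following~\cite{PT19}, the family $\Gamma_\tau$ is defined by two restrictions.
\begin{itemize}
\item[(R1)] The angle at each internal critical point lies in $(0,\pi)$.
\item[(R2)] Each critical point is at distance at least $\tau$ from all other critical points and from all segments not adjacent to it.
\end{itemize}
Segments may cross away from the critical points. In~\cite{PT19} the separation from segments is strict. Our positive results do not need this, and our counterexamples satisfy it. We write $B(x,r)$ for the \emph{open} ball. For a bounded region $\Omega$, let $\Gamma_\tau(\Omega)$ consist of the curves in $\Gamma_\tau$ with $B(c_i,\tau)\subset\Omega$ for all $i$.

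For two curves $\gamma,\gamma'$ we always write $f=\dist(\cdot,\gamma)$ and $g=\dist(\cdot,\gamma')$. Let $p(q)$ and $p'(q)$ be the points of $\gamma$ and $\gamma'$ nearest to $q$. Ties are broken by any rule that depends only on the set of nearest points. For a finite set $Q$,
\[
\dQ(\gamma,\gamma')=\Big(\frac1{|Q|}\sum_{q\in Q}(f(q)-g(q))^2\Big)^{1/2},
\qquad
\dQ^\pi(\gamma,\gamma')=\frac1{|Q|}\sum_{q\in Q}\|p(q)-p'(q)\|.
\]
To show that either is a metric we only need that distance $0$ implies $\gamma=\gamma'$. Note that $\dQ^\pi=0$ implies $\dQ=0$. \emph{In all lemmas and proofs we scale so that $\tau=1$.}

\subsection{Reduction to Three Local Properties}

For a critical point $c$ of $\gamma$, let $V_c$ be the union of the one or two rays from $c$ along its adjacent segments. Define $V'_c$ in the same way for $\gamma'$.

\begin{lemma}\label{lem:walk}
Two curves $\gamma,\gamma'\in\Gamma_1$ are equal if the following properties hold, both as stated and with the curves exchanged.
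\begin{itemize}
\item[(P1)] Each endpoint $c$ of $\gamma$ is an endpoint of $\gamma'$, and $V_c=V'_c$.
\item[(P2)] No internal critical point $c$ of $\gamma$ is interior to a segment of $\gamma'$ parallel to a ray of $V_c$.
\item[(P3)] If $c$ is an internal critical point of both curves, and $V_c$ and $V'_c$ share a ray, then $V_c=V'_c$.
\end{itemize}
\end{lemma}

\begin{proof}
By (P1), after a possible reversal, the curves leave the same first point in the same direction. Suppose they agree up to $c_i$ and leave it in the same direction. If the next critical points differed, the nearer one would be interior to a segment of the other curve, and so by (R2) not critical for that curve. This contradicts (P1) or (P2). Hence they share $c_{i+1}$. By (P1) and (P3), either both end there or both leave it in the same direction. The lemma follows by induction.
\end{proof}

Suppose now that $Q$ is $r$-dense in $\Omega$, that $\gamma,\gamma'\in\Gamma_1(\Omega)$, and that $\dQ(\gamma,\gamma')=0$. We use three observations.
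\begin{itemize}
\item[(O1)] By (R2), $\gamma$ coincides with $V_c$ in $B(c,1)$. So $f(x)\ge\min\{\dist(x,V_c),\,1-\|x-c\|\}$ for all $x$, and $f=\dist(\cdot,V_c)$ on $B(c,\frac12)$.
\item[(O2)] If $c$ is critical for either curve, every ball of radius $r$ inside $B(c,1)$ contains a landmark. So neither $g<f$ nor $f<g$ can hold throughout such a ball.
\item[(O3)] By \eqref{eq:kappa}, $x_2+\|x\|<r\kappa_a$ on the planar disk $B((ar,r),r)$.
\end{itemize}

If (P2) fails, we use the following \emph{standard position}. The point $c$ is the origin, and $V_c$ consists of the negative $x_1$-axis and the ray in direction $u=(\cos\beta,\sin\beta,0,\dots,0)$, with $0<\beta<\pi$. The segment of $\gamma'$ in question lies on the $x_1$-axis, and its right end is $c'=(t,0,\dots,0)$, with $t>0$. Throughout, $h(x)$ denotes the distance from $x$ to the $x_1$-axis.

\begin{lemma}\label{lem:short}
If $r\le1/\kappa_1$ and (P2) fails, then $t<2r$.
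\end{lemma}

\begin{proof}
Suppose $t\ge2r$, and let $x\in B((r,-r,0,\dots,0),r)$. Then $0<x_1<t$, so $g(x)\le h(x)$. Since $x_1>0>x_2$, we have $h(x)<\dist(x,V_c)$. The point $(x_1,h(x))$ lies in $B((r,r),r)$, so (O3) gives $h(x)<1-\|x\|$. By (O1), $g<f$ on the ball, contradicting (O2).
\end{proof}

\subsection{Warm Up: The Projected Distance}

For $\dQ^\pi$ a landmark reveals a point of the curve, which makes the argument short. Step~1 below uses the tangent-circle observation of~\cite{PT19}.

\begin{theorem}\label{thm:pi}
If $Q$ is $(\tau/\kappa_1)$-dense in $\Omega\subset\R^2$, then $\dQ^\pi$ is a metric on $\Gamma_\tau(\Omega)$.
\end{theorem}

\begin{proof}
Let $r=1/\kappa_1<1/4$ and suppose $\dQ^\pi(\gamma,\gamma')=0$. We verify (P1)--(P3) in four steps.

\underline{Step 1:} Let $s$ be a segment of $\gamma$ at a critical point $c$. Put $c=0$, with $s$ on the positive $x_1$-axis and $V_c$ in the closed lower half-plane. Take a landmark $q\in B((r,r),r)$. By (O1) and (O3), its unique nearest point on $\gamma$ is $p=(q_1,0)$. So $p$ is also a nearest point on $\gamma'$, and $0<\|p-c\|<2r$. If $p$ is not critical for $\gamma'$, a segment of $\gamma'$ through $p$ is tangent to the circle about $q$ through $p$, and so lies on the line of $s$.

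\underline{Step 2:} If $c$ is also critical for $\gamma'$, then $p\in V'_c$ by (O1). Thus $V_c\subset V'_c$, and by symmetry $V_c=V'_c$. This gives (P3).

\underline{Step 3:} Suppose instead that $c$ is interior to a segment $s'$ of $\gamma'$ not parallel to $s$. By (R2), any critical point of $\gamma'$ in $B(c,1)$ is an end of $s'$, so none lies on the closed segment $cp$. By Step~1, $\gamma'$ has a segment $s''$ on the line of $s$ with $c$ in its interior. The ends of $s'$ are not ends of $s''$, so by (R2) they are at distance at least $1$ from $c$. If (P2) failed, we could apply this to the segment $s$ in direction $u$ and get $t\ge1$, contradicting Lemma~\ref{lem:short}.

\underline{Step 4:} Let $c=0$ be an endpoint, with $s$ as in Step~1. A landmark $q\in B((-r,0),r)$ has $c$ as its unique nearest point on $\gamma$. So $\gamma'$ contains $c$ and avoids $B(q,\|q\|)$. If $c$ were interior to a segment of $\gamma'$, that segment would be tangent to this disk, and so not parallel to $s$, as $q_1<0$. The segment $s''$ of Step~3 would then enter the disk. Hence $c$ is critical for $\gamma'$, and Step~2 gives (P1).
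\end{proof}

\section{Metric Property for $\dQ$ at the Optimal Density}

\begin{theorem}\label{thm:dQ}
If $Q$ is $(\tau/\kappa_3)$-dense in $\Omega\subset\R^2$, then $\dQ$ is a metric on $\Gamma_\tau(\Omega)$.
\end{theorem}

Until the end of its proof, let $r=1/\kappa_3<0.172$ and suppose $\dQ(\gamma,\gamma')=0$. Each lemma also holds with the curves exchanged.

\subsection{Crossings Near a Critical Point}

The first lemma is the only place where the exact value of $r$ is needed.

\begin{lemma}\label{lem:cross}
Let $s$ be a segment of $\gamma$ at a critical point $c$. Let $H$ be an open half-plane bounded by the line of $s$ and disjoint from $V_c$. Then $\gamma'$ contains no line segment of length $\frac12$ that starts at a point $w\in s$ with $\|w-c\|\le2r$ and points into $H$.
\end{lemma}

\begin{proof}
Suppose it does. Put the origin at $w$. Choose axes so that $s$, directed away from $c$, has direction $(\cos\theta,-\sin\theta)$, and the piece of $\gamma'$ has direction $(\cos\theta,\sin\theta)$, where $0<\theta<\pi/2$. Then $c=-\lambda(\cos\theta,-\sin\theta)$ with $0\le\lambda\le2r$, and $H=\{x_1\sin\theta+x_2\cos\theta>0\}$.

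Let $m=(r,r)$ and $x\in B(m,r)$. Then $x_1,x_2>0$ and $\|x\|<(1+\sqrt2)r<\frac12$, so $x$ projects orthogonally onto the piece of $\gamma'$. With $z=x_2\cos\theta-x_1\sin\theta$,
\[
g(x)\le|z|<x_1\sin\theta+x_2\cos\theta\le\dist(x,V_c).
\]
By (O1) and (O2), we get a contradiction once we show that $|z|+\|x-c\|<1$.

Case 1: $z\ge0$. Here $z\le x_2$, and
\[
\|x-c\|^2=\|x\|^2+\lambda^2+2\lambda(x_1\cos\theta-x_2\sin\theta)\le\|x+(2r,0)\|^2 .
\]
Since $x+(2r,0)\in B((3r,r),r)$, (O3) gives $|z|+\|x-c\|<r\kappa_3=1$.

Case 2: $z<0$. Let $b=\sin\theta-\cos\theta\in(-1,1)$. Then $|z|<r(b+1)$. By convexity in $\lambda$, we have $\|m-c\|^2=2r^2+\lambda^2-2\lambda rb\le r^2(6-4b)$. Using $\sqrt y\le1+y/4$,
\[
|z|+\|x-c\|<r\big(b+2+\sqrt{6-4b}\big)\le4.5\,r<1. \qedhere
\]
\end{proof}

\subsection{Endpoints}

In the next two lemmas $c=0$ is an endpoint of $\gamma$, and $V_c$ is the nonnegative $x_1$-axis.

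\begin{lemma}\label{lem:point}
No point $p\in\gamma'$ with $0<\|p\|\le0.8$ satisfies either of the conditions
\[
\text{(a) } p_1\le0,\qquad\qquad \text{(b) } 0\le p_1\le2r \text{ and } |p_2|\ge2r .
\]
\end{lemma}

\begin{proof}
Suppose $p$ does, and let $\delta=\|p\|$. By (O1) and (O2), it is enough to find a disk of radius $r$ on which
\begin{equation}\label{eq:point}
\|x-p\|<\dist(x,V_c)\qquad\text{and}\qquad\|x-p\|+\|x\|<1 .
\end{equation}
The following three cases cover (a) and (b).

Case 1: $p_1\le0$ and $\delta\le\frac12$. The half-planes $\{x_1<p_1/2\}$ and $\{\langle x-p/2,p\rangle>0\}$ meet in a wedge of angle at least $\pi/2$ at $p/2$. This wedge contains a disk of radius $r$ lying within distance $(1+\sqrt2)r$ of $p/2$. On it, $\|x-p\|<\|x\|=\dist(x,V_c)$, and
\[
(\|x-p\|+\|x\|)^2\le4\|x-p/2\|^2+\delta^2<0.7+0.25<1 .
\]

Case 2: $\dist(p,V_c)\ge2r$ and $\delta\le1-2r$. The disk $B(p,r)$ satisfies \eqref{eq:point} by the triangle inequality.

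Case 3: $1-2r<\delta\le0.8$. Under (a) or (b), $\dist(p,V_c)\ge\sqrt{\delta^2-4r^2}>0.55$. Take the disk centered at $(\frac{1+\delta}2-r)\,p/\delta$. Its center is at distance $r-\frac{1-\delta}2<0.072$ from $p$, so $\|x-p\|<0.25$ on it. This gives the first inequality. For the second, let $\xi=\frac{1+\delta}2-\langle x,p/\delta\rangle$, and let $y$ be the coordinate of $x$ orthogonal to $p$. The disk is $y^2<\xi(2r-\xi)$, and the ellipse $\|x-p\|+\|x\|<1$ is $y^2<(1-\delta^2)\,\xi(1-\xi)$. Since $2r<0.36\le1-\delta^2\le1$, the ellipse contains the disk.
\end{proof}

\begin{lemma}\label{lem:end}
The point $c$ is an endpoint of $\gamma'$, and $V'_c=V_c$.
\end{lemma}

\begin{proof}
Let $I=[0,2r]\times\{0\}$. Segments of $\gamma'$ have length at least $1$. So by Lemma~\ref{lem:cross}, applied to both half-planes, every segment of $\gamma'$ that meets $I$ lies on the $x_1$-axis.

Suppose there is such a segment. By Lemma~\ref{lem:point}(a), its left end $c'$ lies in $I$. A second segment at $c'$ would also lie on the axis, contrary to (R1). So $c'$ is an endpoint of $\gamma'$ whose segment points right. Lemma~\ref{lem:point}(a), applied at $c'$ with the curves exchanged, gives $c'=c$, as required.

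It remains to rule out that $\gamma'$ misses $I$. Take a landmark $q\in B((-r/2,r),r)$. Then $\|q\|<(1+\sqrt5/2)r<0.37$, so $f(q)=\dist(q,V_c)$. Let $p$ be a point of $\gamma'$ nearest to $q$. Then $\|p-q\|=f(q)\le\|q\|$, so $0<\|p\|<0.74$, and Lemma~\ref{lem:point}(a) gives $p_1>0$. We claim that $p_1<2r$ and $p_2>0$.
\begin{itemize}
\item If $q_1\ge0$, the circle about $q$ through $p$ touches the axis from above at a point of $I$. So $p_2>0$, and $p_1\le q_1+q_2<(\frac12+\sqrt2)r<2r$.
\item If $q_1<0$, then $\|p-q\|=\|q\|$. So $\|p\|^2=2\langle p,q\rangle<2p_2q_2$, which gives $p_2>0$. Also $p_1\le q_1+\|q\|<q_2<2r$.
\end{itemize}
By Lemma~\ref{lem:point}(b), $p$ lies in the open square $W=(0,2r)^2$. Follow a segment of $\gamma'$ from $p$ in a direction in which $x_1$ does not increase, stopping at once if $p$ is critical. It cannot reach the left or top side of $W$, by Lemma~\ref{lem:point}, nor the bottom side $I$. Thus $\gamma'$ has a critical point in $W$. By the same argument it has one in the mirror image of $W$ below the axis. These two points are distinct and less than $2\sqrt5\,r<1$ apart, contradicting (R2).
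\end{proof}

\subsection{Internal Critical Points}

\begin{proof}[Proof of Theorem~\ref{thm:dQ}]
Lemma~\ref{lem:end} is (P1). We prove (P3) in Step~1 and (P2) in Steps 2--4. Lemma~\ref{lem:walk} then gives the theorem.

\underline{Step 1:} Put $c=0$, with the shared ray on the negative $x_1$-axis. Let the other rays of $V_c$ and $V'_c$ have polar angles $\beta$ and $\beta'$. After exchanging the curves and reflecting if necessary, $0<|\beta'|\le\beta<\pi$. If $\beta'<0$, Lemma~\ref{lem:cross} is violated with $w=c$ and $s$ the segment on the shared ray. If $0<\beta'<\beta$, it is violated with $w=c$ and $s$ the other segment of $\gamma$ at $c$. So $\beta'=\beta$.

\underline{Step 2:} Suppose (P2) fails, and use the standard position. Let $s$ be the segment of $\gamma$ leaving $c=0$ in direction $u$. By Lemma~\ref{lem:short}, $t<2r$. So $s$ starts on a segment of $\gamma'$, within distance $2r$ of its end $c'$, and points into the open upper half-plane. By Lemma~\ref{lem:cross} with the curves exchanged, $V'_{c'}$ must meet that half-plane. Thus $\gamma'$ has a second segment $s'$ at $c'$, pointing upward.

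\underline{Step 3:} Take a landmark $q\in B((r,-r),r)$. By (O1), its nearest point on $\gamma$ is $p=\lambda u$, where $\lambda=\max\{0,\langle q,u\rangle\}$. If $\lambda=0$, the points of $\gamma'$ just to the right of $c$ would give $g(q)<f(q)$. So $\lambda>0$, and hence $\beta<\pi/2$. The segment $qp$ is perpendicular to $u$ and crosses the axis at $z=(z_1,0)$, where
\[
0<z_1=\lambda/\cos\beta=q_1+q_2\tan\beta<2r .
\]
The right triangle $cpz$ has hypotenuse $cz$, so its diameter is less than $2r$. Since $g(q)=\|q-p\|$, the curve $\gamma'$ contains no point of $qp$ other than possibly $p$. In particular $z\notin\gamma'$, so $c'$ is interior to $cz$.

\underline{Step 4:} The segment $s'$ enters the triangle at $c'$ and is too long to end in it. By Step~3 it must leave through the side $cp$, at a point $w\ne c$. Both $\|w-c'\|$ and $\|w-c\|$ are less than $2r$. So $s$ continues beyond $w$ for a length of more than $1-2r>\frac12$, into the open side of the line of $s'$ that does not contain $c$. That side is disjoint from $V'_{c'}$, whose other ray passes through $c$. This contradicts Lemma~\ref{lem:cross}, applied to $s'$ and $c'$ with the curves exchanged.
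\end{proof}

\subsection{Extension to Higher Dimensions}

Step~4 forces two segments to cross, which is special to the plane. In $\R^d$ we replace it by a factorization of the difference of squared distances to two lines. This costs a constant factor. The proof is in Appendix~\ref{app:Rd}.

\begin{theorem}\label{thm:Rd}
For every $d\ge2$, if $Q$ is $(\tau/20)$-dense in $\Omega\subset\R^d$, then $\dQ$ and $\dQ^\pi$ are metrics on $\Gamma_\tau(\Omega)$.
\end{theorem}

\section{Trajectories That Landmarks Cannot Distinguish}

We now show that the constants in Theorems~\ref{thm:pi} and~\ref{thm:dQ} cannot be increased.

\begin{theorem}\label{thm:lower}
Let $d\ge2$. For every $\rho>\tau/\kappa_3$ there are a ball $\Omega\subset\R^d$, a finite set $Q\subset\Omega$ that is $\rho$-dense in $\Omega$, and distinct $\gamma,\gamma'\in\Gamma_\tau(\Omega)$ with $\dQ(\gamma,\gamma')=0$. The same holds for $\dQ^\pi$ when $\rho>\tau/\kappa_1$.
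\end{theorem}

The two curves differ by exchanging the long sides of a thin rectangle for its diagonals, as in a 2-opt move on a tour. A common tail then hides this difference everywhere except near the four corners.

\subsection{The Construction}

Type I is used for $\dQ$, with $a=3$, and Type II for $\dQ^\pi$, with $a=1$. In both, $r=1/\kappa_a$. Choose $\varepsilon\in(0,0.1)$, then $D$ large in terms of $\varepsilon$, and then $L$ large in terms of $D$ and $\varepsilon$.

In the $(x_1,x_2)$-plane take the rectangle with corners $A_1=(0,0)$, $A_2=(0,D)$, $B_1=(L,0)$ and $B_2=(L,D)$. Define two points associated with $A_1$.
\begin{itemize}
\item Type I: $S_1=D(-\cos\varepsilon,\sin\varepsilon)$, and $A_1'$ is the intersection of the line $S_1A_1$ with the line through $(2r,0)$ and $(L-2r,D)$. It lies beyond $A_1$ as seen from $S_1$, and tends to $A_1$ as $L\to\infty$.
\item Type II: $S_1=D(\cos\varepsilon,-\sin\varepsilon)$ and $A_1'=A_1$.
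\end{itemize}
The symmetries of the rectangle carry $(S_1,A_1,A_1')$ to triples $(S_2,A_2,A_2')$ and $(T_j,B_j,B_j')$, $j=1,2$. The curves begin as
\[
\gamma=\langle S_1,A_1,B_1,T_1,T_2,B_2,A_2,S_2,\dots\rangle,\qquad
\gamma'=\langle S_1,A_1',B_2',T_2,T_1,B_1',A_2',S_2,\dots\rangle .
\]
Take $L$ so large that $\|A_1'\|$ and the slope of $A_1'B_2'$ are less than $\varepsilon$. Both initial parts satisfy (R1). For large $L$, all the distances in (R2) are at least $\frac12D\sin\varepsilon$, which we make larger than $10$.

Let $P$ consist of the eight points $A_j,B_j,S_j,T_j$. They are pairwise at least $D/2$ apart. Choose $R$ so that both initial parts lie in $B(0,R-2)$, and let
\[
Y=\{x\in\R^d:\ \|x\|\le R,\ \dist(x,P)\ge1+2\varepsilon\}.
\]

\begin{lemma}\label{lem:tail}
If $D$ is large enough in terms of $\varepsilon$, then for every finite $X\subset Y$ both curves can be continued from $S_2$ by one common tail that contains $X$, so that (R1) holds and (R2) holds strictly.
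\end{lemma}

\begin{proof}
Call the closed balls of radius $1+\varepsilon$ about the points of $P$ obstacles. Fix $x\in X$ and a $2$-plane through $x$, and consider the lines through $x$ in that plane. Out of the total angle $\pi$, the nearest obstacle blocks at most $2\arcsin\frac{1+\varepsilon}{1+2\varepsilon}<\pi$. Every other obstacle has its center at least $D/4$ from $x$, and blocks an angle $O(1/D)$. So for large $D$, infinitely many lines through $x$ miss all obstacles. Likewise, infinitely many lines through $S_2$ miss the other seven obstacles.

Choose such a line $\ell_0$ through $S_2$, not parallel to $A_2S_2$, and such lines $\ell_1,\dots,\ell_N$ through the points of $X$, with no two of $\ell_0,\dots,\ell_N$ parallel. Take radii $R\ll R_1\ll\dots\ll R_{N+1}$. The tail follows $\ell_0$ to the sphere of radius $R_1$ about the origin. For $j=1,\dots,N$, it takes a chord of the sphere of radius $R_j$ to a point of $\ell_j$, and then follows $\ell_j$ through its point of $X$ to the sphere of radius $R_{j+1}$.

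Since no two lines are parallel, there is $\mu>0$, depending only on the lines, with two properties for large radii. The $j$th chord stays at least $\mu R_j$ from the origin. Each critical point on the $j$th sphere is at least $\mu R_j$ from every $\ell_i$ other than its own line. So (R1) and strict (R2) hold when the radii grow fast enough.
\end{proof}

We apply the lemma with a set $X$ that has a point within distance $\varepsilon$ of every point of $Y$.

\subsection{Where the Two Curves Look Different}

Let $C$ be the union of the tail and the segments $S_jA_j$, $T_jB_j$ and $T_1T_2$. Let $\Delta$ be the union of the four long segments $A_1B_1$, $A_2B_2$, $A_1'B_2'$, $A_2'B_1'$ and the short pieces $A_jA_j'$, $B_jB_j'$. Both curves contain $C$ and are contained in $C\cup\Delta$.

In Type I let $E=\{x: f(x)=g(x)\}$. In Type II let $E$ consist of the points that have the same set of nearest points on both curves. In either type, $E$ contains $C$ and every $x$ with $\dist(x,C)<\dist(x,\Delta)$. In particular it contains all points within distance $2$ of some $S_j$ or $T_j$. It also contains all $x$ with $\|x\|>R$, for which $\dist(x,C)\le\|x\|-R+\varepsilon<\dist(x,\Delta)$. Therefore
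\begin{equation}\label{eq:far}
\text{every point at distance at least $2$ from all four corners lies in } E\cup Y .
\end{equation}
The next lemma describes $E$ near $A_1=0$. Its mirror images hold at the other corners, with the same proof.

\begin{lemma}\label{lem:limit}
Fix $x\in B(0,3)$. Then $x\in E$ for all small $\varepsilon$ in each of these cases:
\begin{itemize}
\item[(i)] $h(x)>0$ and $h(x)+\|x\|>1$;
\item[(ii)] $x_1<0$;
\item[(iii)] the type is II and $x_1>0>x_2$.
\end{itemize}
In Type I, if $x_1>0$ and either $x_2=0$ or $x_1=2r$, then $\dist(x,E)\to0$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
(i) We have $\dist(x,\Delta)\ge h(x)-o(1)$. Moving radially from $x$ into $Y$ shows that $\dist(x,C)\le\max\{0,1-\|x\|\}+3\varepsilon$, which is eventually smaller.

(ii) In Type I, $\dist(x,S_1A_1)\to h(x)$, whereas $\dist(x,\Delta)\to\|x\|>h(x)$. In Type II, the unique nearest point of $\Delta$ is eventually $A_1$, which belongs to $C$.

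(iii) The directions of both long segments at $A_1$ have inner product at most $x_1$ with $x$. The direction of $A_1S_1$ has inner product $x_1\cos\varepsilon+|x_2|\sin\varepsilon$, which is eventually larger. So $\dist(x,C)<\dist(x,\Delta)$.

For the last claim, the lines $A_1B_1$ and $A_1'B_2'$ cross at $(2r,0)$ at an angle tending to $0$. The points equidistant from them form two hyperplanes, which converge to $\{x_2=0\}$ and $\{x_1=2r\}$. Choose points $x^\varepsilon\to x$ on these hyperplanes. As $x_1>0$, eventually $x^\varepsilon$ projects orthogonally onto both segments, at a common distance tending to $h(x)$. Its distance to $A_1A_1'$ tends to $\|x\|>h(x)$, and the rest of $\Delta$ is far away. So $f(x^\varepsilon)$ and $g(x^\varepsilon)$ both equal the smaller of that common distance and $\dist(x^\varepsilon,C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $r<\rho<\frac12$. We claim that for small $\varepsilon$, the set $E$ meets every open ball of radius $\rho$.

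Otherwise there is a ball missing $E$ for each term of a sequence $\varepsilon\to0$. Every point of $Y$ is within $\varepsilon$ of $E$, so by \eqref{eq:far} the center is eventually within distance $2$ of a corner. Along a subsequence this is the same corner, say $A_1=0$, and the balls converge to a ball $B=B(m,\rho)\subset B(0,3)$. Each point of $B$ stays bounded away from $E$ along this subsequence.

By Lemma~\ref{lem:limit}(i) and continuity, $h(x)+\|x\|\le1$ on the closure of $B$. By (ii), the open ball $B$ lies in $\{x_1>0\}$. In Type II it lies in $\{x_2>0\}$ by (iii). In Type I it misses $\{x_2=0\}$ and $\{x_1=2r\}$, and as $\rho>r$ it must lie in $\{x_1>2r\}$. In both types, therefore, $m_1>ar$ and $h(m)>r$.

The first maximum in \eqref{eq:kappa} is attained at some point $(a,1)+z$ with $\|z\|\le1$ and $z_1,z_2\ge0$. The closure of $B$ contains a point $x$ with $(x_1,h(x))=(m_1,h(m))+\rho z$. Both of these coordinates exceed those of $r((a,1)+z)$. So $h(x)+\|x\|>r\kappa_a=1$, a contradiction. This proves the claim.

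Fix such an $\varepsilon$, and a closed ball $\Omega$ with $\gamma,\gamma'\in\Gamma_1(\Omega)$. The set $\{m:B(m,\rho)\subset\Omega\}$ is compact, and is covered by the balls $B(q,\rho)$ with $q\in E\cap\Omega$. Let $Q$ be the set of centers in a finite subcover. Then $Q$ is $\rho$-dense in $\Omega$, and the distance between $\gamma$ and $\gamma'$ is $0$ because $Q\subset E$.
\end{proof}

\subsection{Landmarks on a Grid}

\begin{corollary}\label{cor:grid}
Let $\Omega\subset\R^2$ and $Q=\eta\mathbb{Z}^2\cap\Omega$. On $\Gamma_\tau(\Omega)$, the distance $\dQ$ is a metric if $\eta/\tau<\sqrt2/\kappa_3=0.2424\ldots$, and $\dQ^\pi$ is a metric if $\eta/\tau<\sqrt2/\kappa_1=0.3288\ldots$. If $\eta/\tau>\sqrt2-1$, neither is a metric when $\Omega$ contains a large enough disk.
\end{corollary}

\begin{proof}
Every open disk of radius greater than $\eta/\sqrt2$ contains a grid point. So the first two claims follow from Theorems~\ref{thm:dQ} and~\ref{thm:pi}.

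For the last, choose $\sigma>0$ with $(1+\sqrt2)(\eta-\sigma)>1$, and translate so that the grid is $\eta\mathbb{Z}^2-(\sigma,\sigma)$. Use Type II, with $D+2\sigma$ and $L+2\sigma$ multiples of $\eta$, so that the symmetries of the rectangle preserve the grid. Add all grid points of $Y$ to $X$. By \eqref{eq:far}, all grid points at distance at least $2$ from the corners lie in $E$. Each of the finitely many grid points within distance $2$ of $A_1$ has $x_1<0$, or $x_1>0>x_2$, or $x_1,x_2\ge\eta-\sigma$. In the third case $x_2+\|x\|>1$. By Lemma~\ref{lem:limit} all these points lie in $E$ for small $\varepsilon$, and the same holds at the other corners. Hence $\dQ^\pi(\gamma,\gamma')=\dQ(\gamma,\gamma')=0$.
\end{proof}

\section{Related Work on Landmarks and Distance Functions}

The closest result is the grid theorem of~\cite{PT19}. From it we take the distances, the class of curves, and the idea of examining empty disks about landmarks near a critical point. Phillips and Tang later gave an algorithm that recovers a curve from its vector on a grid of side length proportional to $\tau$, and suggested that the exact grid structure should not be needed~\cite{PT20}. Our theorems confirm this for uniqueness; we do not give a recovery algorithm. Phillips and Pourmahmood-Aghababa use the condition $\eta\le\tau/16$ again for a signed variant of $\dQ$~\cite{PP21}. We know of no earlier improvement of that constant.

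Tangency to empty spheres is also used to reconstruct surfaces from sampled signed distances~\cite{SBS23}. The set $\{f=g\}$ is the equidistant set of the two curves; see~\cite{PS14} for background. Optimal sampling constants have been studied for the different problem in which the samples lie on a smooth curve~\cite{Bje22}.

\section{Conclusion and Discussion}

In the plane, $\tau/\kappa_3$ and $\tau/\kappa_1$ are the exact radii up to which density alone makes $\dQ$ and $\dQ^\pi$ metrics. Their ratio, about $1.36$, measures what is gained by storing nearest points in place of distances.

These thresholds concern arbitrary landmark sets, and a particular pattern may tolerate larger holes. For the square grid, the best side length lies in the ranges given by Corollary~\ref{cor:grid}, but we have not determined it. For $d\ge3$, the threshold for $\dQ$ lies between $\tau/20$ and $\tau/\kappa_3$. Our counterexamples also cross themselves many times, so simple curves may admit larger constants.

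\begin{thebibliography}{9}
\bibitem{Bje22} H.~B. Bjerkevik. Tighter bounds for reconstruction from $\epsilon$-samples. arXiv:2112.03656.
\bibitem{PP21} J.~M. Phillips and H.~Pourmahmood-Aghababa. Orientation-preserving vectorized distance between curves. In \emph{Mathematical and Scientific Machine Learning}, 2021. arXiv:2007.15924.
\bibitem{PT19} J.~M. Phillips and P.~Tang. Simple distances for trajectories via landmarks. arXiv:1804.11284.
\bibitem{PT20} J.~M. Phillips and P.~Tang. Sketched MinDist. In \emph{Symposium on Computational Geometry}, LIPIcs 164, 63:1--63:16, 2020.
\bibitem{PS14} M.~Ponce and P.~Santib\'a\~nez. On equidistant sets and generalized conics: the old and the new. \emph{American Mathematical Monthly} 121(1):18--32, 2014.
\bibitem{SBS23} S.~Sell\'an, C.~Batty, and O.~Stein. Reach for the spheres: tangency-aware surface reconstruction of SDFs. arXiv:2308.09813.
\end{thebibliography}

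\appendix

\section{Metric Properties in $\R^d$}\label{app:Rd}

We prove Theorem~\ref{thm:Rd}. Let $r=1/20$ and suppose $\dQ(\gamma,\gamma')=0$. The \emph{directions} at a critical point $c$ are the unit vectors along the rays of $V_c$. By (O1), for $x\in B(c,\frac12)$,
\begin{equation}\label{eq:rays}
f(x)^2=\|x-c\|^2-\Big(\max\big\{0,\ \max_u\langle x-c,u\rangle\big\}\Big)^2,
\end{equation}
where $u$ ranges over these directions. The same formula holds for $g$. We need two more observations, which also hold with the curves exchanged.
\begin{itemize}
\item[(O4)] If $c$ is critical for $\gamma$ and $p\in\gamma'\cap B(c,0.9)$, then $\dist(p,V_c)<2r$. Indeed, a landmark $q\in B(p,r)$ has $f(q)=g(q)<r$. So $f(p)<2r$, and the nearest point of $\gamma$ lies in $B(c,1)$.
\item[(O5)] If $c$ and $c'$ are critical for $\gamma$ and $\gamma'$, and $\|c-c'\|<3r$, then each direction $u'$ at $c'$ makes an angle less than $\omega=\arcsin\frac13<19.5^\circ$ with some direction at $c$. Indeed, (O4) applies to $c'+\frac34u'$, so $c+\frac34u'$ is at distance less than $5r=\frac14$ from $V_c$.
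\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:Rd}]
We verify (P1) in Steps 1--2, (P3) in Step~3, and (P2) in Steps 4--5. Every ball specified by its center has radius $r$, and each gives a contradiction to (O2).

\underline{Step 1:} Let $c=0$ be an endpoint of $\gamma$, with direction $u$. A landmark in $B(0,r)$ shows that $\gamma'$ meets $B(0,2r)$. From there follow a segment of $\gamma'$ so that $\langle x,u\rangle$ does not increase. By (O4) it stays in $B(0,2\sqrt2\,r)$, so it ends at a critical point $c'$ with $\|c'\|<3r$. Suppose $c'\ne0$, and let $n=c'/\|c'\|$.

If $\langle n,u\rangle\le0$, take the ball centered at $c'/2+r(n-u)$. On it $\langle x-c'/2,n\rangle>0$, $\langle x,u\rangle<0$ and $\|x\|<5r$. So $g(x)\le\|x-c'\|<\|x\|=f(x)$.

If $\langle n,u\rangle>0$, then by (O5) every direction $u'$ at $c'$ has $\langle n,u'\rangle>-\frac13$ and $\langle u,u'\rangle>0.94$. Take the ball centered at $-rn-3ru$. On it $\langle x,n\rangle<0$, $\|x-c'\|<8r$, and $\langle x-c',u'\rangle<\frac43r-2.82r+r<0$ for every such $u'$. So $g(x)=\|x-c'\|>\|x\|\ge f(x)$. We conclude that $c'=c$.

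\underline{Step 2:} Suppose $\gamma'$ has a direction $u'\ne u$ at $c$. The unit vector $n$ along $u'-u$ has $\langle n,u'\rangle\ge0$. On the ball centered at $r(n+u')$ we have $\langle x,u'\rangle>\max\{0,\langle x,u\rangle\}$, so $g<f$ by \eqref{eq:rays}. This proves (P1).

\underline{Step 3:} Let $c=0$ be internal to both curves, with shared direction $-e_1$ and other directions $u\ne u'$. By symmetry assume $\langle u',e_1\rangle\ge\langle u,e_1\rangle$. The nonzero vectors $u'$, $u'-u$ and $u'+e_1$ have pairwise nonnegative inner products. Take the ball centered at $r$ times the sum of their normalizations. On it $\|x\|<4r$ and $\langle x,u'\rangle>\max\{0,\langle x,u\rangle,-x_1\}$, so $g<f$. This proves (P3).

\underline{Step 4:} Suppose (P2) fails, and use the standard position. By Lemma~\ref{lem:short}, $c'=te_1$ with $t<2r$. If $\beta\ge\pi/2$, take the ball centered at $2r(e_1-u)$. On it $x_1>r>t/2$, $\langle x,u\rangle<0$ and $\|x\|<5r$. So $g(x)\le\|x-c'\|<\|x\|=f(x)$.

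\underline{Step 5:} Now let $\beta<\pi/2$. By (O5), some direction $u'$ at $c'$ makes an angle $2\theta<\omega$ with $u$. Let $\ell=\R u$ and $\ell'=c'+\R u'$. Choose orthonormal $v,n$ with
\[
u=v\cos\theta-n\sin\theta,\qquad u'=v\cos\theta+n\sin\theta .
\]
If $\theta=0$, take $n$ along the component of $c'$ orthogonal to $u$, which is nonzero. Write $c'=\delta_vv+\delta_nn+\delta_\perp$, with $\delta_\perp$ orthogonal to $v$ and $n$. Put $y=x-c'/2$, $y_v=\langle y,v\rangle$ and $y_n=\langle y,n\rangle$. Expanding both sides shows that
\begin{equation}\label{eq:factor}
\dist(x,\ell)^2-\dist(x,\ell')^2
=2\langle y,\delta_\perp\rangle+(2y_n\cos\theta+\delta_v\sin\theta)(2y_v\sin\theta+\delta_n\cos\theta).
\end{equation}
The last factor is an affine function of $y_v$ that is not identically zero. So for some $\lambda\in\{5r,7r\}$ it has a constant sign $\sigma\in\{-1,1\}$ on $(\lambda-r,\lambda+r)$. Let $z=\delta_\perp/\|\delta_\perp\|$, or $z=0$ if $\delta_\perp=0$. Take the ball centered at
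\[
c'/2+\lambda v+\big(\sigma r-\tfrac12\delta_v\tan\theta\big)n+rz .
\]
On it $\langle y,\delta_\perp\rangle\ge0$, and both factors in \eqref{eq:factor} have sign $\sigma$. Hence $\dist(x,\ell')<\dist(x,\ell)$.

It remains to pass from the lines to the curves. Since $|\delta_v|<2r$ and $\tan\theta<0.18$, on this ball $y_v>4r$, the component of $y$ orthogonal to $v$ has length less than $2.55r$, and $\|y\|<8.2r$. So $\|x\|$ and $\|x-c'\|$ are less than $9.2r<\frac12$. Also $y$ makes an angle less than $33^\circ$ with $v$, and hence less than $43^\circ$ with $u$ and with $u'$.

It follows that $\langle x-c',u'\rangle>4r\cos43^\circ-r>0$, so $g(x)\le\dist(x,\ell')$. Since $\beta<\pi/2$, the vector $u+e_1$ is within $45^\circ$ of $u$. Therefore both $y$ and $c'$ have positive inner product with $u+e_1$, and so $\langle x,u\rangle>-x_1$. By \eqref{eq:rays}, $f(x)\ge\dist(x,\ell)$. Thus $g<f$ on the ball, which proves (P2).

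Lemma~\ref{lem:walk} now gives $\gamma=\gamma'$. Since $\dQ^\pi=0$ implies $\dQ=0$, both distances are metrics.
\end{proof}

\end{document}
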